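# On Polynomial Fixed End-Point Problems Whose Minimizing Arcs Are Not Limits of Computable Sequences

Claude

*Autonomous unpublished manuscript*

A fixed end-point problem is constructed, in a space of high dimension, for which no computable sequence of estimates converges to an absolutely minimizing arc. The integrand is a polynomial with rational coefficients, uniformly convex and coercive in the derivative. No computable arc gives the integral a value less than one unit above its minimum. The information needed to solve all problems of this kind is determined exactly, as are the numbers that occur as their minima.

## 1. Introduction

Let the integral

$$I(y)=\int_{-1}^{1}f(x,y,y')\,dx \tag{1}$$

be minimized among the arcs $y=(y_1,\dots,y_n)$ that join two fixed points. Stein [1] gave two iterative processes for this problem, with automatic computation in view. Newton's method converges when started near a smooth minimizing arc with nonconjugate end points. The gradient method converges to the absolute minimum among arcs with square integrable derivatives, but only under restrictive upper and lower bounds on the second variation. Tonelli's theorem [2], on the other hand, supplies a minimizing arc as soon as

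$$f_{p_ip_j}(x,y,p)\xi_i\xi_j\ge c|\xi|^2,\qquad f(x,y,p)\ge c|p|^2-C\qquad(c>0) \tag{2}$$

for $|x|\le1$ and all $y,p,\xi$. One would like a process that converges under (2) alone.

We show that there is none, even if $f$ is a polynomial with rational coefficients and the process may be designed for that particular $f$. Theorem 3 gives a single such problem with two properties. No computable sequence of estimates converges to a minimizing arc, however slowly. Moreover, the minimum is at most $-1$, while $I\ge0$ on every computable arc, smooth or not. Theorem 4 shows that this example is as difficult as a problem of its kind can be. Theorem 5 identifies the possible minima and gives problems whose minimizing arc is unique and not computable.

These results concern absolute minima. The dimension $n$ and the degree of $f$ in the examples are large, and no example is claimed for $n=1$. The problem of theorem 3 has more than one minimizing arc, as it must. None of them is smooth; theorem 1 shows that this too is unavoidable.

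Lavrentiev [3] and Manià [4] found that smooth arcs may fail to approach the minimum, and Ball and Mizel [5] showed that this happens for polynomials satisfying (2). From [4, 5] we take the device of multiplying the square of an algebraic relation by a high power of the derivative. Numerical methods that reach singular minimizing arcs along subsequences are given in [6, 7, 8]; see also [9]. Theorem 3 shows that no implementation of them can always dispense with the subsequence.

Computable problems without computable solutions go back to Specker [10] and to Pour-El and Richards [11]. Their data are specially built functions, not polynomials, and some solution is still the limit of a computable sequence. Obstructions to computing optimizers as functions of the data are treated in [12]. Polynomial differential equations are known to simulate computation [13]. The form of theorem 5 was suggested by [14].

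Section 2 collects the tools from computability, and section 3 shows what can always be computed. In section 4 a polynomial flow is made to test membership in a given closed set. Sections 5 and 6 turn its orbits into extremals of a polynomial integrand. Sections 7 and 8 show that every competitive arc follows one of these orbits. The resulting realization theorem is stated in section 9 and applied in section 10.

## 2. Preliminaries

DEFINITION 1. A *regular polynomial problem* consists of a polynomial $f$ with rational coefficients satisfying (2), together with rational end values $y(\pm1)$. The class $Y$ consists of the absolutely continuous arcs with these end values and with $y'\in L^2$. We write $m$ for the minimum of $I$ on $Y$, and $m_1$ for its infimum on the Lipschitz arcs of $Y$.

DEFINITION 2. Let $X$ be a set of natural numbers. A point or sequence is *computable from* $X$ if one program, which may consult $X$, gives each coordinate to any prescribed accuracy. For this purpose a function on $[-1,1]$ is identified with its values at the rational points, and a sequence of functions with the corresponding double sequence. When $X$ is empty we say *computable*. A real number is *lower* (*upper*) *semicomputable* if a program enumerates the rationals below (above) it. The halting set is denoted by $\emptyset'$.

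DEFINITION 3. Consider a finite product of compact rational intervals, countable powers of such intervals, and copies of $\{0,1\}^{\mathbb N}$. A subset is *effectively closed* (*relative to* $X$) if its complement is the union of a list of rational open boxes enumerated by a program (consulting $X$).

DEFINITION 4. For $i=0,1$ let $A_i^X$ be the set of $k$ such that the $k$th program, consulting $X$, halts on input $k$ with output $i$. An *$X$-separator* is a binary sequence $\beta$ with $\beta_k=i$ whenever $k\in A_i^X$. When $X$ is empty we say *separator*.

No $X$-separator is computable from $X$, since the number $k$ of a program for $1-\beta$ would give $\beta_k=1-\beta_k$. The sets that compute an $X$-separator are said in the literature to have PA degree over $X$.

We use the following known results. For (A) to (D) see [15, 16, 17], and for (E) see [18].

(A) If an effectively closed set is empty, this is detected from finitely many boxes of its list. The image of an effectively closed set under a computable map is effectively closed. If a single point is effectively closed relative to $X$, it is computable from $X$.

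(B) A set that computes an $X$-separator computes a point of every nonempty set that is effectively closed relative to $X$.

(C) A sequence of reals is computable from $\emptyset'$ if, and only if, it is the coordinatewise limit of a computable sequence of sequences.

(D) If a set $A$ can be enumerated with the help of $\emptyset'$, one program enumerates sets $E_k$ such that $E_k$ is finite exactly when $k\in A$.

(E) Every enumerable subset of $\mathbb Z^j$ is the projection of the set of integer zeros of a polynomial with integer coefficients.

All polynomials below have rational coefficients. The letters $c,C,M$ denote positive constants that depend only on objects already fixed, and they may change from line to line. A lower bound for a Hessian refers to its least eigenvalue.

## 3. What Can Always Be Computed

LEMMA 1. *In a regular polynomial problem, represent arcs by their values at the dyadic points. The sets $\{I\le s\}$, for rational $s$ below any fixed bound, are effectively closed uniformly in $s$. The number $m$ is lower semicomputable, and $m_1$ is upper semicomputable. The set of minimizing arcs is effectively closed relative to $\emptyset'$.*

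By (2) the arcs in question satisfy $\int|y'|^2\le R$ for an integer $R$, so their values lie in a fixed cube. This inequality defines an effectively closed set, because it holds exactly when it holds for all the inscribed dyadic polygons. It also gives a modulus of continuity, so the dyadic values compute the others.

Let $f_j(x,y,p)$ be the maximum of $f(x,y,\xi)+f_p(x,y,\xi)\cdot(p-\xi)$ over the first $j$ rational vectors $\xi$. Then $f_j$ is convex and Lipschitz in $p$, and it increases to $f$. Divide the interval at points $x_i$ into parts of length $2^{-k}$, and let $p_i$ be the slopes of the inscribed polygon. Jensen's inequality and the modulus of continuity give computable constants $C_j$ such that

$$2^{-k}\sum_i f_j(x_i,y(x_i),p_i)-C_j2^{-k/2}\le\int f_j(x,y,y')\,dx .$$

The left side tends to the right side as $k\to\infty$. Hence $I$ is the supremum of these computable functions of finitely many values of $y$. This proves the first assertion.

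Since $s<m$ exactly when $\{I\le s\}$ is empty, (A) shows that $m$ is lower semicomputable. The rationals $s\ge m$ can therefore be enumerated from $\emptyset'$, which gives the last assertion. Finally, by bounded convergence, $m_1$ is the infimum of the rational values of $I$ on the polynomial arcs of $Y$.

THEOREM 1. *If a regular polynomial problem has a minimizing arc of class $C^1$, it has a computable minimizing arc.*

Here $m=m_1$, so $m$ is computable. The given arc solves the Euler equations, with some initial slope $\xi^*$. The solution $y_\xi$ with the same initial point and a nearby slope $\xi$ depends analytically and computably on $\xi$. So does

$$G(\xi)=|y_\xi(1)-y(1)|^2+(I(y_\xi)-m)^2 .$$

Choose a largest family of computable analytic functions near $\xi^*$ that vanish at $\xi^*$ and have independent gradients there. Their common zeros form the graph of a computable analytic map over some of the coordinates.

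If $G$ did not vanish on this graph near $\xi^*$, some derivative of its restriction, of order zero or more, would vanish at $\xi^*$ with nonzero gradient. That derivative is computable and would enlarge the family. Thus $G$ vanishes on the graph, and a point of the graph with rational free coordinates gives the required arc.

## 4. A Flow That Tests Membership in a Closed Set

An angle will be represented by its cosine and sine, so that a torus is a product of unit circles in a Euclidean space. Differential equations for the angles whose right sides are polynomials in the cosines and sines define a polynomial vector field tangent to the torus.

Let $\mathbf T_0\subset\mathbb R^4$ be the torus of two angles, with points $\zeta=(\zeta_1,\dots,\zeta_4)$. Until section 10 we fix an effectively closed set $\mathcal K\subset\mathbf T_0$. The use of sines to detect integers, and of an oscillating curve to search a space, follows Richardson [19].

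LEMMA 2. *There is a polynomial $H(\zeta,\xi,s,\mu)$, with $\xi,s\in\mathbb R^{d+1}$ and $\mu\in\mathbb R$, that has the following properties when $s_j=\sin(\xi_j+\chi_j^0)$, $0\le j\le d$.*

(a) *If $\zeta\in\mathcal K$ and $\chi^0=0$, then $H\le0$ for all $\xi,\mu$.*

(b) *If $\zeta\in\mathbf T_0\setminus\mathcal K$, then for every $\chi^0$ there are $\xi,\mu$ with $H>0$.*

Consider the integers $(k_1,\dots,k_5)$, $k_5>0$, for which the closed ball of center $(k_1,\dots,k_4)/k_5$ and radius $3/k_5$ misses $\mathcal K$. By (A) and (E) they form the projection of the integer zeros of a polynomial $D(k_1,\dots,k_d)$. Put

$$Q(\zeta,\xi)=\xi_0^{2l}\Big[16-\xi_0^2-\sum_{i=1}^4(k_5\zeta_i-k_i)^2-D(k)^2\Big],\qquad k_j=\xi_j/\xi_0, \tag{3}$$

with $l$ so large that $Q$ is a polynomial divisible by $\xi_0$.

At a point of the lattice $\pi\mathbb Z^{d+1}$ we have $Q>0$ exactly when $\xi_0=\pm\pi$ and the last two terms in the bracket total less than $16-\pi^2$ in absolute value. This number lies between 6 and 9. Replacing $D$ by $3D$, we may assume that the condition forces $D(k)=0$. It then places $\zeta$ in a ball that misses $\mathcal K$. Conversely, if $\zeta\notin\mathcal K$, the condition can be met by taking $k_5$ large and $k_i$ nearest to $k_5\zeta_i$. Thus $Q$ is positive somewhere on the lattice exactly when $\zeta\notin\mathcal K$.

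When $\chi^0=0$, the distance from $\xi$ to the lattice is at most $\pi|s|/2$. By the law of the mean there is a polynomial $L(\xi)>0$ with $Q\le L|s|$ for $\zeta\in\mathcal K$. Set

$$H=|s|^2-|\xi|^2+\mu^2\big(\mu^2Q-1-\mu^4L^2|s|^2\big). \tag{4}$$

Then (a) follows from $|s|\le|\xi|$ and $\mu^2L|s|\le1+\mu^4L^2|s|^2$. In (b), if some $\sin\chi_j^0\ne0$, take $\xi=0$ and $\mu=0$. Otherwise $s=0$ on the lattice, and we take a lattice point with $Q>0$ and a large $\mu$.

LEMMA 3. *There are a torus $\mathbf T_1$, a polynomial vector field $V$ tangent to $\mathbf T_0\times\mathbf T_1$ whose $\zeta$-components vanish, and a polynomial $a$, nonnegative on this product, with the following properties. Here $o\in\mathbf T_1$ is the point with all angles zero.*

(a) *If $\zeta\in\mathcal K$, then $a\le1$ on the forward orbit of $(\zeta,o)$.*

(b) *If $\zeta\notin\mathcal K$ and $|\theta-o|\le\frac12$, then on the orbit of $(\zeta,\theta)$ we have $a\ge6$ during arbitrarily long and late intervals of time.*

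(c) *$V$ has Lipschitz constant at most $1/100$ on a ball containing the unit neighborhood of $\mathbf T_0\times\mathbf T_1$.*

Take real variables $T,U$ and angles $\psi_0,\dots,\psi_{d+1},\chi_0,\dots,\chi_d$. Write $\xi_j=T\sin\psi_j$, $\mu=\xi_{d+1}$ and $s_j=\sin\chi_j$, and consider

$$T'=1,\qquad\psi_j'=T^{2j},\qquad\chi_j'=\xi_j',\qquad U'=(TH)'. \tag{5}$$

When the differentiations are carried out, the right sides are polynomials in $T$, $\zeta$, and the sines and cosines.

Put $T=\tan\phi_1$ and $U=\tan\phi_2$. Change the time by multiplying all right sides by a small positive rational multiple of $\cos^l\phi_1$, where now $l$ exceeds both $2d+3$ and their degrees in $T$. This gives a polynomial field $V$ in the angles $\psi,\chi,\phi$ that satisfies (c). Let $a=(1+\sin\phi_2)^3$.

An orbit starting within $\frac12$ of $o$ has $\cos\phi_1,\cos\phi_2>0$ and corresponds to a solution of (5). Along it $T\to\infty$, while $\chi_j-\xi_j$ and $U-TH$ are constant. For the orbit of $o$ these constants vanish. In case (a), therefore, $U\le0$ and $a\le1$.

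In case (b), lemma 2 gives a cube in the space of $(\xi_0,\dots,\xi_{d+1})$ on which $H\ge c$. For large $T_1$ we construct nested intervals of values of $T$, beginning with $[T_1,T_1+7]$, on which $\psi_0$ makes a full turn.

Suppose $\psi_j$ makes a full turn on the current interval. Then $\xi_j$ passes through the $j$th coordinate of the center of the cube. Since $|\xi_j'|\le CT_1^{2j+1}$, it remains in the corresponding side of the cube on a subinterval of length $cT_1^{-2j-1}$. On that subinterval $\psi_{j+1}$ increases by at least $cT_1>2\pi$, so the construction continues.

On the last interval $U\ge cT_1-C$, and hence $a\ge6$. Its duration in the new time is at least $cT_1^{l-2d-3}$, which tends to infinity.

## 5. A Family of Singular Arcs

Put

$$\delta=(1-x^2)^{1/5},\qquad x=\tanh t,\qquad\tau(t)=\log(1+e^{2t}).$$

A dot denotes $d/dt=\delta^5\,d/dx$. Thus $\dot\tau=1+x$ and $(\delta^3)'=-\frac65x\delta^{-2}$. Let $\Phi$ be the flow of $V$.

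Adjoin one more angle $\vartheta$ to $\bar z=(\zeta,\theta)$. The resulting points $z=(\bar z,\cos\vartheta,\sin\vartheta)=(z_1,\dots,z_N)$ form a torus $\mathbf T$. With $g=a(\bar z)-3z_N$, define a polynomial system $\dot z=W(x,z)$ by

$$\dot{\bar z}=(1+x)V(\bar z),\qquad\dot\vartheta=\tfrac65x\sin\vartheta+(1+\cos\vartheta)g. \tag{6}$$

In terms of $b=\tan(\vartheta/2)$ the second equation is

$$\dot b=\tfrac65xb+g,\qquad g=a-\frac{6b}{1+b^2}. \tag{7}$$

The variable $b$ can stay bounded while $a\le1$, but it is driven upward when $a$ is large. This will make the end condition at $x=1$ test whether $\zeta\in\mathcal K$.

The components of $y$ will be scalars $r,w$, vectors $v,\eta$, and scalars $v_\alpha$ indexed by the monomials $z^\alpha$ with $2\le|\alpha|\le J$. Here $J$ is 20 times the largest degree in $z$ of $g$ and the $W_i$. The end values are $y(\pm1)=0$. To a solution of (6) we attach the arc

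$$r=\delta^3,\quad v=\delta^3z,\quad v_\alpha=\delta^3z^\alpha,\quad\eta=(1-x)(\theta-o),\quad w=\delta^3b. \tag{8}$$

Its slope is a function $p^0(x,z)$, whose components in the same order are

$$-\tfrac65x\delta^{-2},\quad\delta^{-2}(W-\tfrac65xz),\quad\delta^{-2}(W\cdot\nabla z^\alpha-\tfrac65xz^\alpha),\quad V_\theta-(\theta-o),\quad\delta^{-2}g .$$

A subscript $\theta$ selects the components belonging to $\mathbf T_1$. Observe that $\delta^2p^0$ is a polynomial in $x,\delta,z$.

At an arbitrary point $(x,y,p)$ with $|x|<1$ we *define*

$$z=v/\delta^3,\qquad b=w/\delta^3,\qquad\nu=p-p^0(x,z).$$

Let $e$ be the vector with components $e_0=r-\delta^3$, $v_\alpha-\delta^3z^\alpha$ and $\eta-(1-x)(\theta-o)$. For fixed $x$, the quantities $(z,e,w)$ are coordinates for $y$.

The relations (8) are expressed by a vector $h=(h^{I},h^{II})$ of polynomials in $x,y$:

$$h^{I}:\quad h_0=r^5-(1-x^2)^3,\qquad r^{|\alpha|-1}v_\alpha-v^\alpha,\qquad r\eta-(1-x)(v_\theta-ro); \tag{9}$$

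$$h^{II}:\quad v_i^2+v_{i+1}^2-r^2\ \ (i\text{ odd}),\qquad w(r+v_{N-1})-rv_N,\qquad wv_N-r(r-v_{N-1}). \tag{10}$$

We have $|e_0|\le2\delta^{-12}|h_0|$. On replacing $r$ by $\delta^3$ in the other components, we obtain

$$|e|+\operatorname{dist}(z,\mathbf T)+\Big|z_N-\frac{2b}{1+b^2}\Big|\le C\delta^{-M}(1+|y|)^M|h|. \tag{11}$$

For the third term, note that the last two expressions in (10) give a linear system for $z_{N-1},z_N$ whose matrix is $\sqrt{1+b^2}$ times an orthogonal matrix.

LEMMA 4. *For each $\zeta\in\mathcal K$ there is exactly one arc $y^\zeta$ in $Y$ along which $h=0$, $\nu=0$, and $(z_1,\dots,z_4)=\zeta$.*

Take $\bar z=\Phi_{\tau(t)}(\zeta,o)$, so that $0\le a\le1$. The right side of (7) is nonnegative at $b=0$ and negative at $b=1$. A limit of solutions started at earlier and earlier times therefore stays in $[0,1]$ for all $t$. The arc (8) then vanishes at both ends, and $|y'|\le C\delta^{-2}$ is square integrable.

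Conversely, along any such arc $z$ solves (6), and $\eta(-1)=0$ forces the above $\bar z$. Since $w(-1)=0$ and $|w'|\le C\delta^{-2}$, the function $b$ is bounded as $t\to-\infty$.

For $x\le-\frac12$ the right side of (7) is at least $\frac35|b|$ when $b\le0$, and at most $-1$ when $b\ge1$. A solution that is bounded backward thus lies in $[0,1]$ for these $x$. There the derivative of the right side with respect to $b$ is at most $-\frac35$, so two such solutions coincide. Finally, $b$ determines $z_{N-1}$ and $z_N$ by (10).

## 6. Construction of the Integrand

Negative powers of $\delta$ cannot occur in a polynomial integrand. Their place is taken by

$$q=r-\tfrac56xp_r, \tag{12}$$

where $p_r$ is the component of $p$ belonging to $r$. Since $\delta^5+x^2=1$,

$$q-\delta^{-2}=e_0-\tfrac56x\nu_r. \tag{13}$$

At first we treat $q$ as an independent variable. Put $P=(p,q)$, $P^0=(p^0,\delta^{-2})$ and $u=\delta^2q$. The linear forms

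$$\omega_i=p_{v_i}-z_ip_r-qW_i\quad(1\le i\le N),\qquad\omega_0=p_w-qg \tag{14}$$

vanish at $P^0$. Let $\rho=(1+x)/2$ and $\sigma=\rho^{19}$. For a positive integer $A$, set

$$F_1=|P|^2+\delta^{20}|P|^{12}+\tfrac1{20}\delta^{16}(\omega_1+\rho\delta q)^{20}+A\delta^{16}\sum_i\omega_i^{20}.$$

With $\Pi=\delta^2P$, the first two terms are $\delta^{-4}(|\Pi|^2+|\Pi|^{12})$. The affine function of $P$ tangent to the third term at $P^0$ is $\sigma\delta^{-3}\omega_1+\rho^{20}\delta^{-4}(u-\frac{19}{20})$. Hence the function tangent to $F_1$ at $P^0$ can be written as

$$\sigma\delta^{-3}\omega_1+\sigma'z_1+\delta^{-4}\Lambda .$$

Here $\Lambda$ is affine in $\Pi$, has coefficients polynomial in $x,\delta,z$, and does not depend on $A$.

Let $\kappa(u)=(k+1)u^k-ku^{k+1}$ and

$$F_2=F_1-\delta^{-4}\kappa(u)\Lambda+K\delta^{-4}u^{2k+2}.$$

Since $\kappa(1)=1$ and $\kappa'(1)=0$, the function tangent to $F_2$ at $P^0$ is, for every $z$,

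$$\sigma\delta^{-3}\omega_1+\sigma'z_1+K\delta^{-4}\big[1+(2k+2)(u-1)\big]. \tag{15}$$

LEMMA 5. *The integers $k,K$ can be chosen, independently of $A$, so that the following hold.*

(a) *There is a polynomial $F_3(x,y,P)$ equal to $F_2$ when $e=0$. All its terms have degree at least two in $P$, and $F_3-|P|^2$ is divisible by $1-x^2$.*

(b) *For $z\in\mathbf T$, the Hessian of $F_2$ in $P$ is at least $1$, and $F_2\ge A\delta^{16}\sum\omega_i^{20}$.*

Each term of $F_2-|P|^2$ is the product of a factor $\delta^jz^\alpha$ and a monomial in $x,P$ of degree at least two in $P$. Let $i$ be the least integer not below $|\alpha|/J$. We claim that $j\ge3i+13$. For the terms of $F_1$ this holds because $j\ge16$ and $|\alpha|\le J$. For the others $j\ge2k-4$, and we take $k\ge3$ large.

When $e=0$, the quantity $\delta^{3i}z^\alpha$ is a product of $i$ components of $y$. A further factor $\delta^5$ equals $1-x^2$. The remaining exponent is at least 8 and is thus a sum of threes and fives. The remaining factor is therefore a product of powers of $r$ and $1-x^2$. This proves (a).

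The Hessian of $F_2$ in $P$ equals that of $\delta^4F_2$ in $\Pi$. The terms of $F_1$ contribute at least $2+12|\Pi|^{10}$. In the direction of a unit vector with $u$-component $\xi$, the second derivative of $\kappa\Lambda$ is at most

$$C|\kappa''|(1+|\Pi|)\xi^2+C|\kappa'||\xi|\le\tfrac12+|\Pi|^{10}+C'(\kappa'^2+\kappa''^2)\xi^2 .$$

The polynomial $C'(\kappa'^2+\kappa''^2)$ has degree $2k$ and vanishes at $u=0$. It is therefore at most $\frac12+Ku^{2k}$ for large $K$, and the last term of $F_2$ absorbs $Ku^{2k}\xi^2$.

This gives the bound on the Hessian, even if the term containing $A$ is omitted. The rest of $F_2$ vanishes with its gradient at $P=0$, and so is nonnegative. This proves (b).

We next introduce a verification function in the manner of Carathéodory (see [2]). Put $K_0=\frac{119}{24}K$ and

$$S(x,y)=\sigma z_1(1-\delta^{-3}e_0)-\tfrac56(2k+2)Kx\delta^{-2}e_0+\int_{-1}^x(K\delta^{-4}-K_0\delta^6)\,dx. \tag{16}$$

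The integral vanishes at $x=1$. Indeed, the identity

$$(x\delta^j)'=\big(1+\tfrac{2j}5\big)\delta^j-\tfrac{2j}5\delta^{j-5}$$

gives $\int\delta^{-4}=\frac72\int\delta=\frac{119}{24}\int\delta^6$ over $[-1,1]$. We write $S'=S_x+S_y\cdot p$.

LEMMA 6. *There is a polynomial $F_4(x,y,P)$ whose Hessian in $P$ is at least $\frac12$, and which satisfies $F_4\ge\frac14|P|^2$, for $|x|\le1$ and all $y,P$. Moreover, for each $R$ there are $C,M$ such that, if $|x|<1$, $|y|\le R$, and $q$ is given by (12),*

$$F_4-K_0r^2-S'\ge\tfrac18|\nu|^2-C\delta^{-M}|h|^2, \tag{17}$$

$$F_4\ge A\delta^{16}\sum\omega_i^{20}-1-C|h|^2(\delta^{-M}+|P|^M). \tag{18}$$

*The left side of (17) vanishes when $h=0$ and $\nu=0$.*

Since $W_1=0$, the total derivative of $z_1(1-\delta^{-3}e_0)$ at $e=0$ is $\delta^{-3}\omega_1$. With (13), this shows that $S'+K_0r^2$ equals (15) when $e=0$.

After the substitution (12), the expression $F_3-K_0r^2-S'$ is a polynomial in $x,\delta^{\pm1},z,e,\nu$. By what has just been shown, it has the form $\lambda\cdot e$ plus terms of order at least two in $(e,\nu)$, where $\lambda$ depends only on $x,\delta^{\pm1},z$.

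By (9), $h^I=Be$ plus terms of order at least two in $e$. The matrix $B$ is triangular, and its diagonal entries are nonzero rational multiples of powers of $\delta$. We may thus replace $\lambda\cdot e$ by $\tilde\lambda\cdot h^I$, where $\tilde\lambda$ is polynomial in $x,\delta^{\pm1},v$.

In $\tilde\lambda$ replace $\delta$ by $rq$ and $\delta^{-1}$ by $rq^2$, and multiply the result by $r^2q^3$. These operations do not change its value at $e=\nu=0$. They give a polynomial $\hat\lambda(x,y,q)$ such that, with $G=\hat\lambda\cdot h^I$, the expression

$$F_3-G-K_0r^2-S'$$

has only terms of order at least two in $(e,\nu)$. Define

$$F_4=F_3-G+K_1|h|^2(1+|y|^2)^{N_1}\big(|P|^2+|P|^{2N_1}\big).$$

Let $\gamma$ be the least eigenvalue of the Hessian of $F_3-G$ in $P$, and let $\Omega=1+|y|+|P|$. Then

$$\gamma\ge-C\Omega^M,\qquad\gamma\ge2-C(\delta+|h|)\Omega^M,\qquad\gamma\ge1-C\delta^{-M}|h|\Omega^M .$$

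The first inequality is clear, and the second follows from lemma 5(a). The third, for $\delta>0$, follows from lemma 5(b) and (11), by comparison with the point at which $e=0$ and $z$ is replaced by a nearest point of $\mathbf T$.

If $\gamma<\frac12$, the second inequality shows that $|h|$ or $\delta$ is at least $c\Omega^{-M}$. With the third, this gives $|h|\ge c\Omega^{-M-M^2}$ in either case. The last term of $F_4$ has Hessian at least $c(N_1)K_1|h|^2\Omega^{2N_1-2}$. Taking $N_1$ and then $K_1$ large therefore makes the Hessian of $F_4$ at least $\frac12$ everywhere. As $F_4$ vanishes with its gradient at $P=0$, we get $F_4\ge\frac14|P|^2$.

The left side of (17) has Hessian at least $\frac12$ in $p$. By (11), at $\nu=0$ its value is $O(\delta^{-M}|h|^2)$ and its gradient is $O(\delta^{-M}|h|)$. Taylor's theorem gives (17) and the last assertion.

The comparison used above also gives

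$$F_4\ge A\delta^{16}\sum\omega_i^{20}-C\delta^{-M}|h|(1+|P|)^M .$$

The inequality of the means now yields (18), with a larger $M$. This proves the lemma.

Our integrand is

$$f=F_4-K_0r^2+K_2|h|^2\big(|P|^2+|P|^{2N_2}\big),\qquad q=r-\tfrac56xp_r, \tag{19}$$

with integers $N_2$ and $K_2\ge4K_0$ still to be chosen. Its Hessian in $p$ is at least $\frac12$, and $f(x,0,0)=0$. We have $r^2\le2|P|^2$, and $r^2<2$ whenever $|h_0|<1$. Hence

$$f\ge\tfrac14|P|^2+\tfrac12K_2|h|^2\big(|P|^2+|P|^{2N_2}\big)-2K_0. \tag{20}$$

Thus (19) defines a regular polynomial problem.

## 7. A Confinement Lemma

DEFINITION 5. An arc of $Y$ is *competitive* if $I(y)\le0$ and $y$ is not identically zero.

By (20), a competitive arc satisfies

$$\int|P|^2dx\le16K_0,\qquad\int|h|^2\big(|P|^2+|P|^{2N_2}\big)dx\le8K_0/K_2. \tag{21}$$

In particular $|y|\le R$, where $R$ depends only on $K_0$. We use this $R$ in lemma 6. Along an arc, $\nu_r=e_0'$.

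LEMMA 7. *Let a positive integer $M$ be given, and let $N_2$ be sufficiently large. For every $\epsilon>0$ and all sufficiently large $K_2$, each competitive arc satisfies $|h|\le\epsilon\delta^M$ on $-1<x<1$.*

In this proof $M$ is fixed and $M_1=4M+13$. We write $o(1)$ for quantities that tend to zero as $K_2\to\infty$, uniformly in $x$ and in the arc.

We first treat $e_0$ away from the ends. By (21), $rh_0$ is $o(1)$ in $L^2$, and its derivative is bounded in $L^2$. Hence $rh_0=o(1)$. Fix $x_0$ with $\frac12\le x_0<1$ and $K_0(1-x_0)^2\le\frac18$. By continuity, either $r=o(1)$ throughout $|x|\le x_0$, or $e_0=o(1)$ throughout.

In the first case $|h_0|$ is bounded below on that interval, so the last term of (19) is at least $K_0r^2$ there. On the rest of the interval $K_0\int r^2\le\frac18\int r'^2$. It follows that $I(y)\ge\frac18\int|y'|^2>0$, which is excluded. Thus $e_0=o(1)$ for $|x|\le x_0$.

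Next consider $x_0\le x<1$; the other end is symmetric. Let $\mathcal F$ be the part of this interval where $|r'|\ge\frac14\delta^{-2}$. Outside $\mathcal F$,

$$e_0'=r'+\tfrac65x\delta^{-2}\ge\tfrac13\delta^{-2}.$$

On $\mathcal F$ we have $\delta^{-2}\le4|P|$ and $|e_0'|\le6|P|$. Since $|e_0|\le2\delta^{-12}|h|$, (21) gives, for large $N_2$,

$$\int_{\mathcal F}e_0^2\,\delta^{-3M_1-5}(1+|e_0'|)\,dx=o(1). \tag{22}$$

Let $\Theta=(e_0\delta^{-M_1})^3$. Since $e_0(1)=0$ and $\delta$ decreases,

$$e_0(x)^3=-3\int_x^1e_0^2e_0'\,dx\le o(1)\,\delta(x)^{3M_1}.$$

Hence $\Theta\le o(1)$. For a lower bound we use

$$\Theta'=3e_0^2\delta^{-3M_1}\big[e_0'+\tfrac25M_1x\delta^{-5}e_0\big].$$

As long as $\Theta\ge-(2M_1)^{-3}$, the bracket is nonnegative outside $\mathcal F$. By (22), $\Theta(x)\ge\Theta(x_0)-o(1)\ge-o(1)$ during this time. So $\Theta$ never reaches $-(2M_1)^{-3}$. We conclude that $|e_0|\le o(1)\delta^{M_1}$ on the whole interval.

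It remains to treat the other components of $h$. Multiply the identity $\delta^{-2}=q-e_0+\frac56xe_0'$ by $|h|^2\delta^{-4M-8}$, and integrate over a compact subinterval. After an integration by parts, the terms containing $e_0$ are $o(1)$, independently of the subinterval. Also

$$\delta^{-4M-8}|q|\le\tfrac12\delta^{-4M-10}+C|q|^{2M+5}.$$

With (21), this gives $\int_{-1}^1|h|^2\delta^{-4M-10}dx=o(1)$.

The function $|h|^2\delta^{-2M}$ thus has integral $o(1)$. Its derivative is bounded by $C|h|\delta^{-2M-5}(1+|y'|)$, whose integral is $o(1)$ by Schwarz' inequality. The function is therefore $o(1)$ everywhere.

## 8. Behavior of Competitive Arcs Near the End Points

LEMMA 8. *Let $\epsilon>0$. If $A$, then $N_2$, and then $K_2$ are sufficiently large, every competitive arc satisfies*

$$|e|+\operatorname{dist}(z,\mathbf T)+\Big|z_N-\frac{2b}{1+b^2}\Big|\le\epsilon e^{-|t|/3}. \tag{23}$$

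*Furthermore, its increments over any interval $[t_1,t_2]$ of length at most one satisfy*

$$\Big|\Delta z-\int W\,dt\Big|+\Big|\Delta b-\int\big(\tfrac65xb+g\big)dt\Big|\le\epsilon e^{-|t_1|/3}, \tag{24}$$

$$\Big|\Delta w-\int\delta^3g\,dt\Big|\le\epsilon\,\delta(t_1)^3. \tag{25}$$

The function $\delta$ is comparable to $e^{-2|t|/5}$, so (23) follows from (11) and lemma 7. By (18) and lemma 7,

$$f\ge A\delta^{16}\sum\omega_i^{20}-2-K_0R^2$$

along the arc. Hence $\int\delta^{16}\sum\omega_i^{20}dx\le C/A$, with $C$ independent of $A$.

From (14) we obtain

$$z_i'=\delta^{-5}W_i+\delta^{-3}\big[\omega_i+z_ie_0'+W_i(q-\delta^{-2})\big],$$

$$w'=\delta^{-2}g+\big[\omega_0+g(q-\delta^{-2})\big],$$

$$b'=\delta^{-5}\big(\tfrac65xb+g\big)+\delta^{-3}\big[\omega_0+g(q-\delta^{-2})\big].$$

On $[t_1,t_2]$ the function $\delta$ changes by a bounded factor, and $x$ changes by at most $C\delta^5$. Hölder's inequality gives

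$$\int\delta^{-3}|\omega_i|\,dx\le C\delta^{-3}\,\delta^{19/4}\,(\delta^{-16}/A)^{1/20}=CA^{-1/20}\delta^{19/20}.$$

This is at most $CA^{-1/20}e^{-|t_1|/3}$, which fixes the choice of $A$.

By (13), the other terms in brackets are products of $e_0$ or $e_0'$ with polynomials in $x,z$. We integrate those containing $e_0'$ by parts, using (21), the boundedness of $z$, and $|z'|\le C\delta^{-5}(1+|y'|)$. Their total contribution is at most $C\delta^{-8}\sup|e_0|$, the supremum being taken over $[t_1,t_2]$. Lemma 7 makes this as small as required.

LEMMA 9. *Let $\epsilon$ in lemma 8 be sufficiently small, depending only on $V$ and $a$. Then along each competitive arc $(z_1,\dots,z_4)$ tends to a point $\zeta$ of $\mathcal K$ as $t\to+\infty$, with error at most $Ce^{-t/5}$.*

For each integer $j$ let $\bar z_j$ be a point of $\mathbf T_0\times\mathbf T_1$ nearest to $\bar z(j)$. By (23), (24) and Gronwall's inequality,

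$$\big|\bar z(t)-\Phi_{\tau(t)-\tau(j)}\bar z_j\big|\le C\epsilon e^{-|j|/3}\qquad(j\le t\le j+1).$$

The maps $\Phi_{\pm\tau}$ have Lipschitz constant at most $e^{\tau/100}$ on the torus, and $\tau(j)\le2|j|+1$. Consecutive points of the sequence $\Phi_{-\tau(j)}\bar z_j$ therefore differ by at most $C\epsilon e^{-|j|/4}$.

As $j\to-\infty$ their $\theta$-components tend to $o$, because $\tau\to0$, $\eta(-1)=0$, and (23) holds. As $j\to+\infty$ the points consequently tend to a limit $(\zeta,\theta^*)$ with $|\theta^*-o|\le C\epsilon\le\frac12$. Moreover,

$$\big|\bar z(t)-\Phi_{\tau(t)}(\zeta,\theta^*)\big|\le C\epsilon e^{-t/5}\qquad(t\ge0). \tag{26}$$

It remains to prove that $\zeta\in\mathcal K$. Since $w(1)=0$ and $g$ is bounded, summation of (25) gives $|w|\le C\delta^3$ for $t\ge0$. Thus $b$ is bounded for $t\ge0$.

We claim that $b\ge-1$ always. When $-1\le b\le-\frac12$, (23) gives

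$$\tfrac65xb+g\ge\big(3-\tfrac65\big)|b|-C\epsilon\ge\tfrac12 .$$

By (24), $b$ cannot descend from $-\frac12$ to $-1$. So if $b(t_0)<-1$, then $b<-\frac12$ for all $t\le t_0$, and $g\ge-C\epsilon$ there. Summing (25) from $t=-\infty$, where $w=0$, now gives $b\ge-C\epsilon$ for $t\le\min(t_0,0)$. This contradiction proves the claim.

Suppose that $\zeta\notin\mathcal K$. By lemma 3(b), (26), and $\dot\tau\le2$, there are arbitrarily long intervals of positive $t$ on which $a(\bar z)\ge\frac{11}2$. On them

$$\tfrac65xb+g\ge-\tfrac65+\tfrac{11}2-3-C\epsilon\ge1 .$$

By (24), $b$ is then unbounded for $t\ge0$, which is impossible.

## 9. A Realization Theorem

THEOREM 2. *For every effectively closed set $\mathcal K\subset\mathbf T_0$ there is a regular polynomial problem, with $y(\pm1)=0$ and $I(0)=0$, that has the following properties.*

(a) *To each $\zeta\in\mathcal K$ corresponds an arc $y^\zeta$ with $I(y^\zeta)=\zeta_1$.*

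(b) *If $I(y)\le0$ and $y$ is not identically zero, then*

$$\zeta=\lim_{x\to1}\,(1-x^2)^{-3/5}\big(v_1(x),\dots,v_4(x)\big)$$

*exists and belongs to $\mathcal K$. Here $v_1,\dots,v_4$ are four fixed components of $y$. Every set that computes $y$ computes $\zeta$. Furthermore $I(y)\ge\zeta_1$, with equality only for $y=y^\zeta$.*

We choose $\epsilon$ by lemma 9 and $A$ by lemma 8. This fixes $F_4$ and the constants $C,M$ in (17). We then take $N_2$, and finally $K_2$, so large that lemmas 7 to 9 apply and

$$K_2\big(\tfrac12\delta^{-2}\big)^{2N_2}\ge2C\delta^{-M}.$$

By lemma 7 we may also require that $C\delta^{-M}|h|^2\le\frac1{256}$ and $|e_0|\le\frac14\delta^4$ on competitive arcs.

Along $y^\zeta$ we have $f=S'$ by lemma 6. By (16), $S$ tends to $0$ at $x=-1$ and to $\zeta_1$ at $x=1$. This proves (a).

Let $y$ be competitive. Lemma 9 gives the limit $\zeta\in\mathcal K$, with error at most a constant times $(1-x)^{1/10}$. Hence $\zeta$ can be computed from the values of $y$.

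We show that $f\ge S'$ along $y$, with equality only where $h=0$ and $\nu=0$. Where $|q|\ge\frac12\delta^{-2}$, (17) and (19) give

$$f-S'\ge\tfrac18|\nu|^2+C\delta^{-M}|h|^2 .$$

Elsewhere (13) gives $|\nu|\ge\frac14$, so that $f-S'\ge\frac1{128}-\frac1{256}>0$.

Along $y$ the function $S$ again has the limits $0$ and $\zeta_1$. Integration gives $I(y)\ge\zeta_1$. If equality holds, then $h=0$ and $\nu=0$ almost everywhere, and $y=y^\zeta$ by lemma 4. This completes the proof.

The limit in (b) is not zero, so no competitive arc is Lipschitz. Hence $m_1=0$ in all these problems.

## 10. Nonexistence of a Convergent Method

THEOREM 3. *There is a regular polynomial problem with the following properties.*

(a) *No computable sequence of functions converges at every rational $x$ to a minimizing arc. In fact, every set that computes a minimizing arc computes a $\emptyset'$-separator.*

(b) *The minimum is at most $-1$, but $I(y)\ge0$ for every computable arc of $Y$. In fact, every set that computes an arc with $I(y)<0$ computes a separator.*

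By (D), one program enumerates sets $E_{k,i}$ that are finite exactly when $k\in A_i^{\emptyset'}$. Let $c_{k,i}=1-2^{-j}$ if $E_{k,i}$ has $j$ elements, and let $c_{k,i}=1$ if it is infinite. These numbers are lower semicomputable, uniformly in $k$ and $i$. For a binary sequence $\beta$ put

$$\Gamma(\beta)=-1+\sum_{k\ge0}2^{-k-2}c_{k,\beta_k},$$

so that $-1\le\Gamma\le-\frac12$. If $k\in A_i^{\emptyset'}$, then $c_{k,i}<1=c_{k,1-i}$. Hence every $\beta$ that minimizes $\Gamma$ is a $\emptyset'$-separator.

Consider the triples $(s,\beta,\beta')$ in which $\Gamma(\beta)\le s\le-\frac12$ and $\beta'$ is a separator. A failure of these conditions is detected in finitely many steps, so the triples form an effectively closed set. Let $s'$ be the number in $[0,1]$ with ternary digits $2\beta_0,2\beta_0',2\beta_1,2\beta_1',\dots$. By (A), the points

$$\zeta=\big(s,\sqrt{1-s^2},\,s',\sqrt{1-s'^2}\big)$$

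form an effectively closed set $\mathcal K$. Both $\beta$ and $\beta'$ can be computed from $\zeta$.

Apply theorem 2 to $\mathcal K$. Then $m=\min\Gamma\le-\frac12$. An arc with $I<0$ computes a point of $\mathcal K$, and so computes a separator $\beta'$. For a minimizing arc we also have $\Gamma(\beta)\le\zeta_1\le m$, so $\beta$ is a $\emptyset'$-separator.

Thus no arc with $I<0$ is computable, and no minimizing arc is computable from $\emptyset'$. The first sentence of (a) follows by (C). Doubling $f$ makes $m\le-1$ and completes the proof.

Property (b) does not depend on ignorance of the minimum value. If we take $s=-1$ and drop the condition involving $\Gamma$, theorem 2 gives a problem with minimum exactly $-1$ for which (b) still holds.

THEOREM 4. *Let $X$ be a set of natural numbers.*

(a) *In order that every regular polynomial problem have, for every $\epsilon>0$, an arc computable from $X$ with $I\le m+\epsilon$, it is necessary and sufficient that $X$ compute a separator.*

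(b) *In order that every regular polynomial problem have a minimizing arc computable from $X$, it is necessary and sufficient that $X$ compute a $\emptyset'$-separator.*

Necessity is contained in theorem 3. Sufficiency follows from lemma 1 and (B).

The condition in (b) is also the one needed to find a cluster point of every bounded computable sequence of reals [20]. In this sense polynomial problems already require the full strength of the selection of a subsequence in Tonelli's proof.

THEOREM 5. *A real number is the minimum of a regular polynomial problem if, and only if, it is lower semicomputable. The problem can be chosen to have a unique minimizing arc, from which the number is computable. A real number is the Lavrentiev gap $m_1-m$ of a regular polynomial problem if, and only if, it is nonnegative and upper semicomputable.*

Both conditions are necessary by lemma 1. Conversely, let $\alpha$ be lower semicomputable, with $-1\le\alpha<0$. The set

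$$\mathcal K=\big\{(s,\sqrt{1-s^2},1,0):\ \alpha\le s\le0\big\}$$

is effectively closed. By theorem 2 the corresponding problem has $m=\alpha$ and $m_1=0$. Its only minimizing arc is the $y^\zeta$ with $\zeta_1=\alpha$, and this arc computes $\alpha$.

All other minima are obtained by adding a rational constant to $f$, and all other positive gaps by multiplying $f$ by a positive integer. The gap zero occurs for $f=|p|^2$. This proves the theorem.

When the minimizing arc is unique, lemma 1, (A) and (C) show that some computable sequence converges to it at every rational point. Theorem 3(a) is then impossible. Theorem 5 shows what remains: if the minimum is $\sum_{k\in\emptyset'}4^{-k}$, the unique minimizing arc constructed above is not computable. No computable sequence of estimates for it admits a computable error bound tending to zero.
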